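# Prices, Polls, and the Communication Cost of d-Stationarity in Multi-Agent DC Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the agents of a nonsmooth difference-of-convex (dc) program must communicate in order to recognize or reach a d(irectional)-stationary point. The feasible set and the convex part are public, and each concave summand is private. Our contributions are threefold: (i) we show that prices certify d-stationarity for all objectives exactly when the normal cone is simplicial, and we determine the least dimension of a general certificate; (ii) for every compact convex feasible set and every convex part, we determine up to polynomial factors the randomized communication cost of descent among sufficiently many agents, and find that polling function values at fixed trial points is optimal; (iii) for a smooth convex part on a polytope, we give a single-loop distributed algorithm whose message size is governed by the largest vertex degree. On products of simplices, polynomially many bits suffice. On covariance matrices or doubly stochastic matrices, two agents already need superpolynomially many.

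## 1 Introduction

Nonsmooth dc programs have several kinds of stationary points. Pang, Razaviyayn and Alvarado [20] made the case for d-stationarity over the weaker notion of criticality, and gave an algorithm (their Algorithm I) that attains it. Their last section concerns the problem

$$\underset{x\in X}{\text{minimize}}\quad \zeta(x)\triangleq\phi(x)-\sum_{i=1}^I\varphi_i(x), \tag{1}$$

where the convex function $\varphi_i$ is known only to agent $i$. They give each agent a copy of the variable, penalize disagreement among the copies, and obtain a double-loop distributed scheme. Its limit is proved to be d-stationary if every $\varphi_i$ is strictly differentiable there. At such a point, however, d-stationarity and criticality coincide. It is therefore unclear whether the sharper concept is compatible with decentralization at all. We ask:

(a) When can d-stationarity be certified by multipliers of the duplication constraints, that is, by prices?

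(b) When it cannot, how large must a certificate be?

(c) For given $X$ and $\phi$, how many bits must the agents exchange, and what is the best protocol?

Propositions 3 and 5 answer (a) and (b) exactly for differentiable $\phi$. Our main result, Proposition 8, addresses (c) for arbitrary $X$ and $\phi$. It shows that subgradients, multipliers, interaction and randomization together save at most a polynomial factor over announcing function values at the fewest adequate trial points. Section 5 constructs such points on polytopes. This yields a single-loop distributed algorithm, as requested in [20], for smooth $\phi$ and arbitrary convex $\varphi_i$. Section 6 gives lower bounds for two agents that apply to every method, whether or not it is a descent method.

Many algorithms for d-stationarity have followed [20]; see [16], the positive spanning set methods of Beck and Hallak [6], and the recent papers [9, 11, 14, 19]. These do not quantify communication. Tian and So [23] proved that testing d-stationarity of piecewise affine dc functions is co-NP-hard. That result concerns computation and the worst case over both dc components. Our bounds are unconditional, allow unlimited local computation, and are specific to the given pair $(X,\phi)$.

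Communication in convex optimization was studied by Tsitsiklis and Luo [24]. The relation between prices and the size of messages is classical for globally efficient allocations [17, 18], and we borrow that viewpoint. Babichenko, Dobzinski and Nisan [4] proved exponential communication bounds for discrete local search. In their setting a single step is cheap and the difficulty lies in the number of steps; here the situation is reversed.

## 2 The Multi-Agent Problem

Throughout, $X\subset\mathbb R^n$ is a compact convex set with nonempty interior and diameter $D$. A set without interior is regarded as a subset of its affine hull. The functions $\phi,\varphi_1,\dots,\varphi_I:\mathbb R^n\to\mathbb R$ are convex, $I\ge2$, and all agents know $X$ and $\phi$. A point $x\in X$ is *d-stationary* if $\zeta'(x;y-x)\ge0$ for all $y\in X$. We write $\mathbb B(x,s)$ for the closed Euclidean ball.

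Four feasible sets will illustrate the results:

- products of simplices, which describe the power budgets of the secrecy problem in [20];
- budgets with caps, as in the base-station problem of [20];
- the covariance set $\{Q\succeq0:\operatorname{tr}Q\le1\}$, the multi-antenna analogue of a simplex;
- the doubly stochastic matrices, which describe fractional assignments.

Our lower bounds concern the worst case over the private functions, not the particular rate functions of those applications.

### 2.1 A digression: Communication protocols

We use the blackboard model. The agents write bits on a board that all can read, and they share a source of random bits. The output is determined by the board and the shared randomness, and must be correct with probability at least $2/3$ on every input. The *cost* of a protocol is the largest number of bits written. We need one published result, proved for $I=2$ in [21] and in general by Gronemeier [12] and Jayram [13].

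**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. Let agent $i$ hold a set $S_i\subseteq\{1,\dots,M\}$. Suppose that the sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Every protocol that distinguishes the two cases costs at least $c_0M/I$. □

## 3 Stationarity: Prices and Certificates

Fix $\bar x\in X$, with tangent cone $\mathcal T$ and normal cone $\mathcal N$. In this section $\phi$ is differentiable at $\bar x$, so that $\bar x$ is d-stationary if and only if

$$\sum_{i=1}^I\partial\varphi_i(\bar x)-\nabla\phi(\bar x)\subseteq\mathcal N. \tag{2}$$

Let $E\triangleq\mathcal T\cap(-\mathcal T)$ and $q\triangleq\dim E$. Let $r\le\infty$ be the number of extreme rays of the pointed cone $\mathcal T\cap E^\perp$. Since $X$ has interior, $\mathcal N$ is pointed and $q+r\ge n$. Equality holds exactly when $\mathcal N$ is *simplicial*, that is, generated by linearly independent vectors.

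### 3.1 Prices

Attaching a multiplier to each duplication constraint $z^i=x$ leads to the following notion.

**Definition 2.** Vectors $\lambda^1,\dots,\lambda^I$ are *prices* at $\bar x$ if $\bar x$ minimizes $\phi(x)-\sum_i(\lambda^i)^Tx$ on $X$ and, for each $i$, is d-stationary for $(\lambda^i)^Tz-\varphi_i(z)$ on $X$. Equivalently,

$$\sum_i\lambda^i-\nabla\phi(\bar x)\in\mathcal N\qquad\text{and}\qquad\partial\varphi_i(\bar x)-\lambda^i\subseteq\mathcal N\quad\text{for all }i. \tag{3}$$

Adding these inclusions gives (2). The converse turns out to be the Riesz interpolation property of $\mathcal N$. The characterization of that property in finite dimensions is classical [2], as is the role of lattice orders in the theory of linear prices [3]; we include the short argument.

**Proposition 3.** The following statements are equivalent.

(a) Prices exist at $\bar x$ for all $\phi$ and $\varphi_i$ for which $\bar x$ is d-stationary.

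(b) The same holds when $\phi=0$ and each $\varphi_i$ is the maximum of two linear functions.

(c) The cone $\mathcal N$ is simplicial.

**Proof.** Clearly (a) implies (b).

(b) ⇒ (c). Write $u\le v$ for $v-u\in\mathcal N$. Suppose $a^j\le b^k$ for $j,k\in\{1,2\}$. Take $\varphi_1(x)=\max_k(b^k)^Tx$, $\varphi_2(x)=\max_j(-a^j)^Tx$ and $\varphi_i=0$ for $i\ge3$, with the origin of coordinates at $\bar x$. Then (2) holds, so prices exist. By (3), $\lambda^1\le b^k$ and

$$\lambda^1-a^j=(-a^j-\lambda^2)+\sum_{i\ge3}(-\lambda^i)+\sum_i\lambda^i\in\mathcal N.$$

Thus a single vector lies above both $a^j$ and below both $b^k$.

If $v,w\ge0$ and $0\le u\le v+w$, apply this to the pairs $\{0,u-w\}$ and $\{u,v\}$. It gives $u=u'+u''$ with $0\le u'\le v$ and $0\le u''\le w$. By induction, the same splitting holds for longer sums.

Suppose that generators of distinct extreme rays of $\mathcal N$ are linearly dependent. As $\mathcal N$ is pointed, we obtain $\sum_{j\in A}\nu^j=\sum_{k\in B}\nu^k$, where $A,B$ are nonempty and disjoint and the $\nu$'s generate distinct extreme rays. For $j\in A$, split $\nu^j=\sum_{k\in B}u^k$ with $0\le u^k\le\nu^k$. By extremality, $u^k$ lies on the ray of $\nu^j$ and on that of $\nu^k$, so it vanishes. This contradicts $\nu^j\neq0$. Since a closed pointed cone is generated by its extreme rays, (c) follows.

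(c) ⇒ (a). Let $\nu^1,\dots,\nu^k$ be independent generators of $\mathcal N$, with coordinate functionals $\pi_j$ on their span. Choose $b^i\in\partial\varphi_i(\bar x)$. By (2), the set $\partial\varphi_i(\bar x)-b^i$ lies in that span. Put

$$\lambda^i\triangleq b^i+\sum_j\Big[\min_{b\in\partial\varphi_i(\bar x)}\pi_j(b-b^i)\Big]\nu^j.$$

The second part of (3) is immediate. The $j$th coordinate of $\sum_i\lambda^i-\nabla\phi(\bar x)$ is the minimum of $\pi_j$ over the left side of (2), and is therefore nonnegative. □

In (b), and in what follows, the linear functions are understood as functions of $x-\bar x$. The proposition shows that a polytope admits prices at all its points exactly when it is simple.

### 3.2 General certificates

Following Mount and Reiter [17], a *verification scheme of dimension $\mu$* assigns to each agent $i$ and each convex $\varphi_i$ a set of accepted messages in $\mathbb R^\mu$. It is required that $\bar x$ be d-stationary if and only if some message is accepted by all agents.

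Some regularity is needed to prevent the interleaving of many numbers in the digits of one. Consider a family of instances in which $\bar x$ is d-stationary and each $\varphi_i$ is a finite maximum of linear functions, with coefficients depending continuously on a parameter in an open subset of a Euclidean space. The scheme is *regular* if, for every such family, an accepted message can be chosen continuously on some nonempty open set of parameters.

The following construction is used here and in Section 6.

**Proposition 4.** For every finite $M\le r$ there are $c,e^1,\dots,e^M\in E^\perp$ and generators $d^1,\dots,d^M$ of extreme rays of $\mathcal T\cap E^\perp$ such that:

(a) the linear forms $c$, $e^j$ and $e^j+e^k-c$ (for $j\ne k$) are nonnegative on $\mathcal T$;

(b) $(e^j)^Td^j=0<c^Td^j$.

**Proof.** If $M=0$, take $c=0$. Otherwise choose $c\in E^\perp$ positive on $(\mathcal T\cap E^\perp)\setminus\{0\}$. The base $\{d\in\mathcal T\cap E^\perp:c^Td=1\}$ is compact. By Straszewicz's theorem [22, Theorem 18.6], its exposed points are dense among its extreme points, so it has $M$ distinct exposed points $d^j$. Choose $e^j\in E^\perp$ nonnegative on the base and vanishing there only at $d^j$. For $j\neq k$, the form $e^j+e^k$ has a positive minimum on the base. Multiplying all the $e^j$ by a large constant gives (a). □

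**Proposition 5.** The least dimension of a regular verification scheme at $\bar x$ is

$$(I-1)(q+r).$$

In particular, if $\mathcal T$ is not polyhedral, no regular scheme of finite dimension exists.

**Proof.** Suppose $r<\infty$. Take a basis of $E$ and a generator of each extreme ray of $\mathcal T\cap E^\perp$. For each of these $q+r$ vectors $g$, a message lists numbers $\alpha_1(g),\dots,\alpha_{I-1}(g)$. Define $\alpha_I(g)$ by $\sum_i\alpha_i(g)=\nabla\phi(\bar x)^Tg$, and put $\alpha_i(-g)\triangleq-\alpha_i(g)$ for the basis vectors. Agent $i$ accepts if $\varphi_i'(\bar x;g)\le\alpha_i(g)$ for all these $2q+r$ vectors. They generate $\mathcal T$, so unanimous acceptance implies d-stationarity by sublinearity.

Conversely, let $\bar x$ be d-stationary. For $g\in E$, the nonnegative numbers $\varphi_i'(\bar x;g)+\varphi_i'(\bar x;-g)$ have a nonpositive sum. Hence they all vanish, and $\sum_i\varphi_i'(\bar x;g)=\nabla\phi(\bar x)^Tg$. The message $\alpha_i(g)=\varphi_i'(\bar x;g)$, $i<I$, is therefore accepted by all. This choice also shows that the scheme is regular.

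For the lower bound, take a finite $M\le r$ and the vectors of Proposition 4. For $t_{ij}>0$ and $w^i\in E$, let

$$\varphi_i(\bar x+d)\triangleq\Big(w^i+\frac{\nabla\phi(\bar x)+c}{I}\Big)^Td-\min\Big\{c^Td,\ \min_{j\le M}(e^j+t_{ij}c)^Td\Big\}.$$

Then

$$\zeta'(\bar x;d)=\sum_i\min\Big\{c^Td,\ \min_j(e^j+t_{ij}c)^Td\Big\}-c^Td-\Big(\sum_iw^i\Big)^Td .$$

We claim that $\bar x$ is d-stationary if and only if

$$\sum_iw^i=0\qquad\text{and}\qquad\sum_it_{ij}\ge1\quad\text{for all }j. \tag{4}$$

Necessity follows by taking $d=\sum_iw^i$ and $d=d^j$. For sufficiency, fix $d\in\mathcal T$, so that every entry of every minimum is nonnegative. If one minimum is attained by $c^Td$, or two are attained at different indices, their sum is at least $c^Td$ by Proposition 4(a). If all are attained at one index $j$, the same follows from (4).

Restrict the parameters by $\sum_iw^i=0$ and $\sum_it_{ij}=1$. They then form an open subset of an affine space of dimension $(I-1)(q+M)$. Suppose that two such parameters $(t,w)$ and $(\tilde t,\tilde w)$ share an accepted message. That message is still accepted if agent $i$ takes its data from one parameter and the other agents take theirs from the other. Applying (4) both ways gives $w^i=\tilde w^i$ and $t_{ij}=\tilde t_{ij}$.

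A regular scheme thus yields a continuous injection of an open subset of $\mathbb R^{(I-1)(q+M)}$ into $\mathbb R^\mu$. By invariance of domain, $\mu\ge(I-1)(q+M)$. □

**Example 6.** Let $X=\{x\in[0,1]^n:\sum_kx_k\le B\}$ with $1<B<n$. If $B$ is not an integer, then $X$ is simple and prices always exist. If $B$ is an integer, consider a vertex with $B$ coordinates equal to one. An extreme direction lowers one of these coordinates, and either raises one zero coordinate by the same amount or raises none. Thus $r=B(n-B+1)>n$. Prices can fail, and for $B=n/2$ a certificate needs about $n^2/4$ numbers per agent. □

## 4 The Communication Cost of Descent

We now count bits, and we no longer assume that $\phi$ is differentiable. Let $\phi$ be $G$-Lipschitz on $X$, let each $\varphi_i$ be $(G/I)$-Lipschitz on $\mathbb R^n$, and put $K\triangleq GD$.

### 4.1 Steps and poll sets

A finite protocol needs a tolerance. For $\rho>0$ we use the proximal gap

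$$\Gamma_\rho(x)\triangleq\zeta(x)-\min_{y\in X}\Big[\zeta(y)+\frac\rho2\|y-x\|^2\Big]\ge0;$$

compare the strengthened stationarity of [16]. The gap is continuous, and $\Gamma_\rho(x)=0$ implies that $x$ is d-stationary. Hence any limit of points whose gaps tend to zero is d-stationary. When the pieces in [20] are affine and all are $\varepsilon$-active, one iteration of Algorithm I there solves exactly the minimization defining $\Gamma_1$.

**Definition 7.** Let $x\in X$, $\rho>0$ and $0\le\delta<\eta$.

- A *$\delta$-step* at $x$ returns either a point $y\in X$ with $\zeta(y)<\zeta(x)-\delta$, or the word STOP. The latter is permitted only if $\Gamma_\rho(x)\le\eta$.
- A finite set $Y\subset X$ is a *$\delta$-poll set* at $x$ if, for all private functions as above, $\Gamma_\rho(x)>\eta$ implies $\zeta(y)<\zeta(x)-\delta$ for some $y\in Y$.

Let $C_x(\delta)$ be the least cost of a protocol for a $\delta$-step, and $N_x(\delta)$ the least cardinality of a $\delta$-poll set. The parameters $\rho$ and $\eta$ are suppressed. □

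A sufficiently fine net of $X$ is a poll set at every $x$, so $N_x(\delta)$ is bounded in $x$. This number depends only on the public data. It does not depend on $I$, because $\sum_i\varphi_i$ ranges over all convex $G$-Lipschitz functions.

### 4.2 Optimality of polling

We may assume $\eta\le2K$, since otherwise STOP is always permitted. The weight-doubling argument below is adapted from Clarkson [8] and Brönnimann and Goodrich [7]. They use it to find small covers; we use it to turn the absence of a small poll set into a hard communication problem.

**Proposition 8.** Let $0<\tau\le\delta$ and $\delta+\tau<\eta\le2K$, and put $\Lambda\triangleq(n+1)\ln(1+18K/\tau)$. For every $X$, $\phi$, $x$ and $\rho$, the following hold.

(a) A deterministic protocol, in which each agent writes once, gives

$$C_x(\delta)\le I\,N_x(\delta+\tau)\,\lceil\log_2(2K/\tau+2)\rceil .$$

(b) If $I\ge18\Lambda K/\tau$, then

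$$C_x(\delta)\ge\frac{c_0}{I}\left\lfloor\frac{N_x(\delta-\tau)-1}{\Lambda}\right\rfloor ,$$

even if all the $\varphi_i$ are piecewise affine.

**Proof.** (a) Let $Y$ be a smallest $(\delta+\tau)$-poll set. For each $y\in Y$, agent $i$ writes $\varphi_i(y)-\varphi_i(x)\in[-K/I,K/I]$, rounded down to a multiple of $\tau/I$. This gives a lower estimate of $\zeta(x)-\zeta(y)$ with error less than $\tau$. If some estimate exceeds $\delta$, return that point. Otherwise no point of $Y$ decreases $\zeta$ by more than $\delta+\tau$, and STOP is permitted.

(b) Put $\sigma\triangleq\tau/3$, $N\triangleq N_x(\delta-\tau)$, $M\triangleq\lfloor(N-1)/\Lambda\rfloor$ and $F\triangleq\phi-\phi(x)$. We may assume $M\ge1$. Note that $\Lambda\ge1$, because $\tau<K$.

*Step 1: affine witnesses.* Call $a(y)=p^T(y-x)-\beta$ a *witness* if $\|p\|\le G$, $\beta\ge0$ and

$$\max_{y\in X}\Big[a(y)-F(y)-\frac\rho2\|y-x\|^2\Big]>\eta .$$

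Necessarily $\beta\le2K$. Given private functions, set $g\triangleq\sum_i(\varphi_i-\varphi_i(x))$, so that

$$\zeta(x)-\zeta(y)=g(y)-F(y).$$

Then $\Gamma_\rho(x)>\eta$ if and only if $g$ majorizes a witness. Sufficiency is clear. For necessity, take a supporting affine function of $g$ at a point attaining the minimum in the definition of $\Gamma_\rho(x)$.

*Step 2: discretization.* Take a maximal $\sigma/(2G)$-separated subset $Z$ of $X$. Take also a maximal $\sigma$-separated set $\mathcal A$ of witnesses in the norm $D\|p\|+|\beta|$. In this norm every witness has length at most $3K$, and distances bound the uniform distance on $X$. Comparing volumes gives

$$|Z|\le(1+4K/\sigma)^n\le e^\Lambda,\qquad|\mathcal A|\le(1+6K/\sigma)^{n+1}=e^\Lambda .$$

Say that $z\in Z$ *detects* $a\in\mathcal A$ if $a(z)-F(z)>\delta-2\sigma$. If each member of $\mathcal A$ is detected by some point of a set $Y\subseteq Z$, then every witness $a$ satisfies $a(z)-F(z)>\delta-3\sigma$ for some $z\in Y$. By Step 1, $Y$ is then a $(\delta-\tau)$-poll set, so $|Y|\ge N$.

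*Step 3: many witnesses, few of which are detected together.* For every probability distribution on $Z$, some $a\in\mathcal A$ is detected with probability at most $\Lambda/(N-1)$. Otherwise $N-1$ independent samples would miss each given $a$ with probability less than $e^{-\Lambda}$. Some set of at most $N-1$ points would then detect all of $\mathcal A$, contrary to Step 2.

Give each point of $Z$ weight one. For $j=1,\dots,M$, choose $a_j\in\mathcal A$ whose detecting points carry at most the fraction $\Lambda/(N-1)$ of the current weight, and double the weights of those points. Repetitions among the $a_j$ are allowed. The final total weight is at most

$$|Z|\Big(1+\frac{\Lambda}{N-1}\Big)^M\le e^{\Lambda+1}.$$

A point that detects $a_j$ for $k$ indices $j$ has final weight $2^k$. Hence

$$\text{each }z\in Z\text{ detects }a_j\text{ for at most }3\Lambda\text{ indices }j. \tag{5}$$

*Step 4: the reduction.* Let $a_0$ be an affine function with slope of norm at most $G$, with $a_0(x)=0$ and $a_0\le F$ on $X$. One is obtained from a subgradient at $x$ of a convex $G$-Lipschitz extension of $F|_X$. Given sets $S_i$ as in Proposition 1, let

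$$\varphi_i\triangleq\frac1I\max_{j\in S_i\cup\{0\}}a_j .$$

These functions are $(G/I)$-Lipschitz and vanish at $x$.

If the sets share an element $j$, then $g\ge a_j$. By Step 1, STOP is forbidden.

Suppose instead that the sets are pairwise disjoint, and fix $z\in Z$. By (5), at most $3\Lambda$ agents hold an index detected by $z$. For those agents, $I\varphi_i(z)-F(z)\le2K$. For all the others, $I\varphi_i(z)-F(z)\le\delta-2\sigma$; here we use $a_0(z)-F(z)\le0<\delta-2\sigma$. Averaging over the agents gives

$$\zeta(x)-\zeta(z)\le\delta-2\sigma+\frac{6\Lambda K}{I}\le\delta-\sigma .$$

Since $\zeta$ is $2G$-Lipschitz on $X$, it follows that $\zeta(x)-\zeta(y)\le\delta$ for all $y\in X$. Thus STOP is the only correct output.

A protocol for a $\delta$-step therefore distinguishes the two cases of Proposition 1. □

A *descent run* from $x^0$ returns a point $x\in X$ with $\Gamma_\rho(x)\le\eta$ such that either $x=x^0$ or $\zeta(x)<\zeta(x^0)-\delta$. Every run performs a $\delta$-step at $x^0$. Conversely, at most $2K/\delta+1$ successive steps complete a run. This gives the following consequence.

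**Corollary 9.** Let $N(\cdot)\triangleq\max_{x\in X}N_x(\cdot)$. Under the assumptions of Proposition 8(b), the least cost of a descent run, in the worst case over $x^0$, lies between

$$\frac{c_0}{I}\left\lfloor\frac{N(\delta-\tau)-1}{\Lambda}\right\rfloor\qquad\text{and}\qquad\Big(\frac{2K}\delta+1\Big)I\,N(\delta+\tau)\,\lceil\log_2(2K/\tau+2)\rceil .\qquad\square$$

Some remarks on these bounds are in order.

- Apart from the shift by $\tau$ in the required decrease, they differ by a factor polynomial in $n$, $I$ and $K/\tau$. The stationarity parameters $\rho$ and $\eta$ are the same on both sides.
- The hard instances may have many pieces. This is unavoidable, since an agent with few pieces can publish them all.
- The results concern communication only. They do not assert that a smallest poll set is easy to compute.

**Example 10.** Let $X$ be the unit ball, $\phi=\frac12\|\cdot\|^2$, $G=1$ and $x=0$. Put $\beta\triangleq1/(4(1+\rho))$, and let $\eta<\beta$. For a unit vector $u$, the choice $\sum_i\varphi_i(y)=\max(0,u^Ty-\beta)$ gives $\Gamma_\rho(0)=\beta$. A point $z$ improves on the origin only if

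$$u^Tz>\beta+\tfrac12\|z\|^2\ge\sqrt{2\beta}\,\|z\| .$$

A spherical cap $\{u:u^Te>t\}$, where $\|e\|=1$ and $0\le t<1$, has normalized measure at most $e^{-nt^2/2}$ [5, Lemma 2.2]. Therefore

$$N_0(\delta)\ge\exp\Big(\frac{n}{4(1+\rho)}\Big)\qquad\text{for all }0\le\delta<\eta .$$

Take $\rho=1$ and fix $\eta,\delta,\tau$. By Proposition 8(b), a number of agents of order $n$ needs $e^{\Omega(n)}$ bits for one step. So the progress guaranteed by the full enumeration in Algorithm I of [20] cannot be reproduced cheaply, even at an interior point with quadratic $\phi$. □

## 5 Computing d-Stationary Points on Polytopes

We next construct small poll sets for larger values of $\rho$. The use of edge directions comes from pattern search [15], and their use for d-stationarity from [6]. Here we need more than a positive spanning set: the convex hull of the trial points must contain a whole neighborhood in $X$.

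### 5.1 The trial points

Let $X$ be a polytope whose vertices have at most $\Delta$ neighbors. Write $X=\{y:h_l(y)\ge0\text{ for all }l\}$, with finitely many affine functions $h_l$ having unit gradients. Let $\xi$ be the smallest positive value of any $h_l$ at a vertex. For a vertex $v$, let $W(v)$ consist of $v$ and its neighbors. The edges at $v$ generate the tangent cone there, so there is $\omega\ge1$ with

$$X-v\subseteq\omega\,\big(\operatorname{conv}W(v)-v\big)\qquad\text{for every vertex }v .$$

Set

$$s_0\triangleq\frac{\xi}{\omega(n+1)^2},\qquad\kappa\triangleq\frac{(1+\omega)(n+1)D}{\xi},$$

and note that $\kappa s_0\le D$.

Given $x\in X$ and $0<s\le s_0$, write $x=\sum_{j=0}^n\lambda_jv^j$ as a convex combination of vertices with $\lambda_0\ge1/(n+1)$. Define

$$t_j\triangleq\min(\lambda_j,s/\xi),\qquad t\triangleq\sum_jt_j,\qquad z\triangleq x+\sum_jt_j(v^0-v^j),$$

$$Y(x,s)\triangleq\{z+\omega t\,(w-v^0):w\in W(v^0)\}.$$

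This set has at most $\Delta+1$ points. The truncation of the weights is the device used by Garber and Hazan [10] for local linear optimization.

**Proposition 11.** We have $Y(x,s)\subseteq X\cap\mathbb B(x,\kappa s)$ and $X\cap\mathbb B(x,s)\subseteq\operatorname{conv}Y(x,s)$.

**Proof.** Note that $0<t\le(n+1)s/\xi$, so $\omega t\le1/(n+1)$. The point $z=\sum_j(\lambda_j-t_j)v^j+tv^0$ is a convex combination with weight at least $\lambda_0\ge\omega t$ on $v^0$. Moving the weight $\omega t$ from $v^0$ to $w$ therefore gives a point of $X$. Its distance from $x$ is at most $(1+\omega)tD\le\kappa s$.

For $y\in X\cap\mathbb B(x,s)$, let $y'\triangleq(y-x+\sum_jt_jv^j)/t$. Then

$$t\,h_l(y')=h_l(y)-h_l(x)+\sum_jt_jh_l(v^j).$$

If some $j$ has $t_j<\lambda_j$ and $h_l(v^j)>0$, the last sum is at least $s\ge h_l(x)-h_l(y)$. Otherwise that sum equals $h_l(x)$. In both cases $h_l(y')\ge0$, so $y'\in X$. Since $y=z+t(y'-v^0)$, the choice of $\omega$ gives $y\in\operatorname{conv}Y(x,s)$. □

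The next result uses only these two inclusions and the bound $\kappa s_0\le D$. Put $s_j\triangleq2^{-j}s_0$ and $Y_J(x)\triangleq\{x\}\cup\bigcup_{j=0}^JY(x,s_j)$.

**Proposition 12.** Suppose that $\phi$ has an $L$-Lipschitz gradient on $X$, and let $\rho\ge\rho_0\triangleq\max(4L\kappa^2,\,4G/s_0)$. Then

$$\Gamma_\rho(x)\le\zeta(x)-\min_{Y_J(x)}\zeta+\tfrac12LD^24^{-J}. \tag{6}$$

**Proof.** Let $\zeta_*\triangleq\min_{Y_J(x)}\zeta$. The function $\zeta-\frac L2\|\cdot-x\|^2$ is concave on $X$. By Proposition 11, for $j\le J$ and $y\in X\cap\mathbb B(x,s_j)$,

$$\zeta(y)\ge\min_{w\in Y(x,s_j)}\Big[\zeta(w)-\frac L2\|w-x\|^2\Big]\ge\zeta_*-\frac L2\kappa^2s_j^2 .$$

Let $y\in X$ and $d\triangleq\|y-x\|$. There are three cases.

- If $d\le s_J$, then $\zeta(y)\ge\zeta_*-\frac12LD^24^{-J}$.
- If $s_J<d\le s_0$, choose $j$ with $s_j/2<d\le s_j$. Then $\zeta(y)\ge\zeta_*-2L\kappa^2d^2\ge\zeta_*-\frac\rho2d^2$.
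- If $d>s_0$, then $\zeta(y)\ge\zeta(x)-2Gd\ge\zeta_*-\frac\rho2d^2$.

Together these give (6). □

Thus $N_x(\delta)\le(\Delta+1)(J+1)$ whenever $\rho\ge\rho_0$ and $4^J\ge LD^2/(\eta-\delta)$.

### 5.2 A single-loop distributed algorithm

> **The Polling Algorithm.** Let $x^0\in X$. At iteration $\nu\ge0$, put $J_\nu\triangleq\lceil\log_2(\nu+1)\rceil$. Each agent $i$ announces the values of $\varphi_i$ on $Y_{J_\nu}(x^\nu)$. Let $x^{\nu+1}$ minimize $\zeta$ on this set.

The agents use a common rule to choose the convex combination and to break ties. There is no penalty parameter, no inner loop and no enumeration of tuples of pieces. Neither $L$ nor $G$ needs to be known.

**Proposition 13.** Let $X$ be a polytope, let $\phi$ have an $L$-Lipschitz gradient on $X$, and let the $\varphi_i$ be arbitrary convex functions with the Lipschitz bound of Section 4. Then

$$\sum_{\nu=0}^\infty\Gamma_{\rho_0}(x^\nu)\le\zeta(x^0)-\min_X\zeta+LD^2 ,$$

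and every accumulation point of $\{x^\nu\}$ is d-stationary for (1).

**Proof.** By (6),

$$\Gamma_{\rho_0}(x^\nu)\le\zeta(x^\nu)-\zeta(x^{\nu+1})+\tfrac12LD^2(\nu+1)^{-2}.$$

Summing gives the bound. By continuity, $\Gamma_{\rho_0}$ vanishes at every accumulation point. □

Two special cases deserve mention.

- For a product of unit simplices $\{x\ge0:\sum_kx_k\le1\}$ of total dimension $n$, we have $\Delta=n$, $\xi\ge n^{-1/2}$ and $D\le\sqrt n$, and we may take $\omega=n$. Hence $\rho_0$ is at most $L+G$ times a polynomial in $n$. By Proposition 8(a), a point with $\Gamma_{\rho_0}\le\eta$ is found with a number of bits polynomial in $n$, $I$, $G/\eta$ and $\log(2+L/\eta)$.
- At the origin in Example 10, the $2n$ points at distance $\sqrt n\,s$ on the coordinate axes satisfy the inclusions of Proposition 11, with $\kappa=\sqrt n$ and $s_0=1/\sqrt n$. So $O(n\log(1/(\eta-\delta)))$ trial points suffice when $\rho\ge4n$. By that example, superpolynomially many are needed when $\rho=o(n/\log n)$. Growth of $\rho_0$ with the dimension is therefore necessary in general.

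## 6 Lower Bounds for Two Agents

Proposition 8(b) needs many agents and concerns descent. We now remove both restrictions for specific data. The instances have a single d-stationary point. As in the hardness proof of Ahmadi and Zhang [1], the search problem is made to reveal whether one distinguished point, here the origin, is locally optimal.

Let $I=2$ and $0\in X$. Let $f$ be convex, with $f(0)=0$ and $f\ge0$ on $X$. Suppose that $p^0=0$ and $p^1,\dots,p^M$ have norm at most $P$ and satisfy, for some $\gamma>0$,

$$\begin{aligned}&(p^j+p^k)^Ty\le f(y)&&\text{for all }y\in X\text{ and }0\le j<k\le M,\\&2(p^j)^Ty^j\ge f(y^j)+\gamma&&\text{for some }y^j\in X,\text{ for each }j\ge1.\end{aligned}\tag{7}$$

Put $\phi\triangleq f+\frac12\|\cdot\|^2$ and $R\triangleq\gamma/(D+P)$. The private functions range over the convex piecewise affine $P$-Lipschitz functions.

**Proposition 14.** Let $\rho\ge1$ and $0\le\delta<\eta<R^2/(30\rho^3)$. Each of the following tasks costs at least $c_0M/2$ bits:

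(a) finding a point at distance less than $R/2$ from a d-stationary point;

(b) finding a point $x\in X$ with $\Gamma_\rho(x)\le\eta$;

(c) performing a $\delta$-step at the origin.

**Proof.** Given $S_1,S_2$ as in Proposition 1, let $\varphi_i(y)\triangleq\max_{j\in S_i\cup\{0\}}(p^j)^Ty$. Then $\zeta$ is the minimum of the strongly convex pieces

$$\theta_{jk}(y)\triangleq f(y)-(p^j+p^k)^Ty+\tfrac12\|y\|^2,\qquad j\in S_1\cup\{0\},\ k\in S_2\cup\{0\},$$

all of which vanish at the origin. Call a piece *exceptional* if $j=k\ge1$. By (7), every other piece is nonnegative on $X$ and has the origin as its unique minimizer there.

Let $x^j$ minimize an exceptional piece $\theta_{jj}$ on $X$, and write $h(y)\triangleq f(y)-2(p^j)^Ty$. By (7), $h(y)\ge-P\|y\|$ on $X$. The optimality of $x^j$ gives

$$-\gamma\ge h(y^j)\ge h(x^j)-(x^j)^T(y^j-x^j)\ge-(P+D)\|x^j\| .$$

Thus $\|x^j\|\ge R$.

(a) A d-stationary point minimizes every piece that is active there. If the sets are disjoint, the only d-stationary point is therefore the origin. If they share $j$, the origin is excluded, because $\theta_{jj}$ is active but not minimal there. The only d-stationary point is then $x^j$. Comparing the norm of the output with $R/2$ distinguishes the two cases.

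For (b) and (c) we use one estimate. If a piece $\theta$ has minimizer $\hat x$ on $X$, then for $x\in X$ and $\alpha>0$,

$$\min_{y\in X}\Big[\theta(y)+\frac\alpha2\|y-x\|^2\Big]\le\theta(x)-\frac{\|x-\hat x\|^2}{2(1+\alpha)}. \tag{8}$$

To see this, take $y=x+(\hat x-x)/(1+\alpha)$, and use strong convexity with modulus one together with $\theta(x)-\theta(\hat x)\ge\frac12\|x-\hat x\|^2$.

(b) Let $\Gamma_\rho(x)\le\eta$. By (8), $x$ lies within $2\sqrt{\rho\eta}$ of the minimizer of any piece active at $x$. For disjoint sets this gives $\|x\|\le2\sqrt{\rho\eta}$.

Suppose that the same bound holds although the sets share $j$. The exceptional piece is not active at $x$, since otherwise $R\le4\sqrt{\rho\eta}$. Hence $\zeta(x)\ge0$. Apply (8) to $\theta_{jj}$ at the origin with $\alpha=2\rho$. It yields $y\in X$ with $\zeta(y)+\rho\|y\|^2\le-R^2/(6\rho)$. Since $\frac\rho2\|y-x\|^2\le\rho\|y\|^2+\rho\|x\|^2$, we obtain

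$$\Gamma_\rho(x)\ge\frac{R^2}{6\rho}-4\rho^2\eta>\eta ,$$

a contradiction. So the norm of the output again distinguishes the two cases.

(c) For disjoint sets the origin is a global minimizer, and the output must be STOP. If the sets share an element, (8) gives $\Gamma_\rho(0)\ge R^2/(4\rho)>\eta$, and STOP is forbidden.

In each case the bound follows from Proposition 1. □

**Corollary 15.** For a suitable public $\phi$, the three tasks of Proposition 14 have the following lower bounds. In (a)–(c), $\phi$ is a strongly convex quadratic.

| | Feasible set | $R$ | Bits |
|---|---|---|---|
| (a) | any polytope with largest vertex degree $\Delta$ | positive | $\Omega(\Delta)$ |
| (b) | symmetric $m\times m$ matrices with $Q\succeq0$, $\operatorname{tr}Q\le1$ | $\ge1/5$ | $\Omega(e^{m/16})$ |
| (c) | $m\times m$ doubly stochastic matrices, $m\ge2$ | $\ge1/(2m)$ | $\Omega((m-1)!)$ |
| (d) | unit ball of $\mathbb R^m$, with $\phi(y)=\sqrt3\lVert y\rVert+\frac12\lVert y\rVert^2$ | $\ge1/12$ | $\Omega(e^{m/16})$ |

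Matrices carry the Frobenius norm.

**Proof.** (a) Place the origin at a vertex of degree $\Delta$, and apply Proposition 4 with $M=\Delta$. Take $f(y)=c^Ty$ and $p^j=c-e^j$, and let $y^j$ be the neighboring vertex in the direction $d^j$. Then (7) holds with $\gamma=\min_jc^Ty^j>0$.

(b) By Hoeffding's inequality, independent uniform vectors $u,u'\in\{\pm m^{-1/2}\}^m$ satisfy $|u^Tu'|>\frac12$ with probability at most $2e^{-m/8}$. A union bound gives $M=\lfloor e^{m/16}\rfloor$ unit vectors $u^j$ with $|(u^j)^Tu^k|\le\frac12$ for $j\ne k$. Take $p^j=y^j=u^j(u^j)^T$ and $f(Q)=\frac32\operatorname{tr}Q$. For $j\neq k$ the largest eigenvalue of $p^j+p^k$ is at most $\frac32$. Hence (7) holds with $\gamma=\frac12$, $P=1$ and $D\le\sqrt2$.

(c) Place the origin at the identity matrix, and let $f$ be the sum of the off-diagonal entries. For each of the $(m-1)!$ directed Hamiltonian cycles $H$, let $o_H$ be the sum of the off-diagonal entries outside $H$, and take the linear form $p^H=f-m\,o_H$. Clearly $p^H\le f$ on $X$.

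For $H\ne H'$, the inequality $p^H+p^{H'}\le f$ reads $f\le m(o_H+o_{H'})$. It suffices to check it at permutation matrices. It is trivial at the identity. Any other permutation whose off-diagonal arcs all lie in $H$ must equal $H$. So every other permutation has $o_H+o_{H'}\ge1$, while $f\le m$.

At the permutation $H$ we have $2p^H-f=m$. Thus $\gamma=m$, $P\le m^2$ and $D\le\sqrt{2m}$.

(d) Take $p^j=y^j=u^j$, with the vectors of (b), and $f=\sqrt3\|\cdot\|$. Then $\|p^j+p^k\|\le\sqrt3$ for $j\neq k$, and (7) holds with $\gamma=2-\sqrt3$, $P=1$ and $D=2$. □

We close with three consequences.

- In all these instances the origin minimizes the active piece $\theta_{00}$. It is therefore critical, and weakly d-stationary in the sense of [20], and the agents know this without communicating. The whole cost comes from insisting on d-stationarity.
- On a polytope, let $\rho\ge\max(1,\rho_0)$, let $\eta$ be small and let $\delta=\eta/2$. For the quadratic of Corollary 15(a), a two-agent step costs between $\Omega(\Delta)$ and $O(\Delta\log^2(1/\eta))$ bits, by Propositions 8(a) and 12. The dependence of the Polling Algorithm on the vertex degree thus cannot be improved.
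- Replacing a simplex by its matrix analogue changes the cost from polynomial to exponential in the matrix order, for any polynomially bounded $\rho\ge1$ and a suitable inverse-polynomial $\eta$. The bound covers every distributed implementation of every algorithm. On that set, a method with short messages that approaches d-stationary points must in the worst case use exponentially many of them.
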